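\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Fibonacci Exponents for Same-Sample Zeroth-Order\\
Convex Optimization under $\ell_1$ Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the dimension dependence of stochastic zeroth-order convex
optimization changes with the number $k\ge2$ of function evaluations made on each
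sample. Consider smooth sample losses with a strongly convex mean, and gradient
noise whose $\ell_1$ norm is sub-Gaussian. For fixed $k$, fixed condition number
at least $3$, and a number of samples $T$ above a threshold polynomial in the
dimension $d$, we prove that the minimax error is
\[
\widetilde\Theta\bigl(d^{1/F_k}/T\bigr),
\]
where $F_k$ is the $k$-th Fibonacci number. Two evaluations give the familiar
$d/T$, three give $\sqrt d/T$, and five give $d^{1/5}/T$. If the $k$ points must
be fixed before any of their values is seen, the exponent is $1/(k-1)$. The same
exponents give the price of not having gradients for convex
$\ell_\infty$-Lipschitz losses on the cube, and we find the corresponding
exponents for every $\ell_q$ noise norm with $1\le q\le2$. The upper bounds hold
for the last iterate with high probability. The lower bounds hold for every
algorithm that finishes with one sample before drawing the next. The proofs rest
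on a sparse-recovery gradient estimator that is debiased by extrapolation in its
sampling rate, and on a sharp bound for locating a spike of unknown amplitude.
\end{abstract}

\section{Introduction}

We want to minimize
\begin{equation}\label{eq:problem}
f(x)=\EE_\xi[f(x;\xi)],\qquad x\in\RR^d,
\end{equation}
from values of the sample losses $f(\cdot;\xi)$. The standard method evaluates
each sample at two nearby points and turns the difference into a gradient
estimate \citep{agarwal2010,duchi2015,shamir2017}. For smooth, strongly convex
objectives, \citet{ye2026} proved that its last iterate has error
$\widetilde O(d/T)$ with high probability. That result assumes that the Euclidean
norm of the gradient noise is sub-Gaussian, and it treats the noise level as a
constant.

A simulator that can replay a seed twice can usually replay it a few more times.
What are the extra evaluations worth? In Euclidean geometry they are worth
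little: $k$ evaluations save a factor of order $k$ in samples, so the total work
does not change \citep{duchi2015}. Often, however, the noise level is independent
of $d$ for a stronger reason. If $f(\cdot;\xi)$ is Lipschitz in $\ell_\infty$, up
to a deterministic term, then its gradient noise is bounded in $\ell_1$. This
covers maxima and log-sum-exp losses, the dual of semi-discrete optimal
transport, and every monotone loss that commutes with adding a constant to all
coordinates. Such gradients need not be sparse.

We show that two evaluations cannot exploit this structure, whereas each further
evaluation lowers the exponent of $d$. The following picture explains the
exponents. Suppose that a stochastic gradient has one entry of order one, and
that its other entries have total mass one. Take a directional derivative
supported on a random fraction $\rho_1=1/P$ of the coordinates. It catches the
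spike with probability $1/P$, against a background of size $1/P$. One such
measurement confounds the location of the spike with its amplitude. The ratio of
two measurements cancels the amplitude and rules out most locations. The next
measurement uses only the surviving coordinates, so it has less background. Each
ratio is only as precise as the \emph{older} of its two measurements, and the
surviving fractions therefore obey
\[
\rho_{j+2}=\rho_{j+1}\rho_j,\qquad \rho_1=\rho_2=1/P .
\]
The $k-1$ directional derivatives supplied by $k$ evaluations isolate the spike
once $P^{F_k}\ge d$. Reweighting by the sampling probability then costs a
variance of $P=d^{1/F_k}$.

Two difficulties separate this picture from a theorem. The first is bias. A
general gradient has entries on many scales, and they interfere with one another
at a rate that depends on the sample. The resulting bias does not average out
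over iterations, and a fixed $k$ leaves no measurement for verifying a candidate.
The second difficulty is the lower bound. Function values are exact real numbers,
the queries are adaptive, and all queries on a sample see the same noise. An
algorithm could therefore try to learn the noise and cancel it.

\paragraph{Contributions.}
Let the noise be measured in $\ell_q$, $1\le q\le2$, and let $\theta$ be the
exponent in Eq.~\eqref{eq:theta}. For $q=1$ it equals $1/F_k$ for sequential
evaluations and $1/(k-1)$ for parallel ones.
\begin{enumerate}
\item[(i)] We build a gradient estimator from $k$ evaluations that has variance
$\widetilde O(d^\theta)$ and arbitrarily small bias, at a cost polylogarithmic in
the inverse bias. With high probability, the last iterate has error
$\widetilde O(d^\theta/T)$ on smooth, strongly convex problems after a polynomial
burn-in. For convex $\ell_p$-Lipschitz losses on the unit $\ell_p$ ball,
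$1/p+1/q=1$, its error is $\widetilde O(\sqrt{d^{2/q-1+\theta}/T})$
(Theorem~\ref{thm:upper}).
\item[(ii)] For fixed $k$ and $T\ge d^{1+1/F_k}$, both rates are optimal up to
logarithms, the first provided that the condition number is at least $3$
(Theorem~\ref{thm:lower}). In particular, the rate $d/T$ remains optimal for two
evaluations even under $\ell_1$ noise.
\item[(iii)] For $q=1$, the number of sequential evaluations needed to bring the
factor $d^\theta$ down to a polylogarithm is $(1+o(1))\log_\varphi\log d$, where
$\varphi$ is the golden ratio (Corollary~\ref{cor:threshold}).
\end{enumerate}

Sections~\ref{sec:prelim} and~\ref{sec:main} give the model, the algorithm and
the results. Section~\ref{sec:upper} proves the upper bounds, and
Section~\ref{sec:lower} proves the lower bounds. The lemmas are proved in the
appendix.

\subsection{Related Work}

\paragraph{Two-point and multi-point feedback.}
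Multi-point bandit feedback was introduced by \citet{agarwal2010}. Optimal
Euclidean rates are due to \citet{duchi2015} and \citet{shamir2017}, and
\citet{akhavan2022} give two-point upper bounds in $\ell_p$ geometries.
\citet{chen2021} describe the asymptotic effect of averaging several directions
on one sample, and \citet{ma2025} optimize the law of a single direction. These
estimators are linear in the observed values. Ours is nonlinear.
Table~\ref{tab:rates} compares the exponents.

\paragraph{Sparse recovery and sketching.}
Compressed sensing has been used in zeroth-order methods under sparsity or
compressibility assumptions \citep{wang2018,cai2022}. Locating a large coordinate
from ratios of measurements on shrinking sets is the idea of \citet{indyk2011},
who use a fresh pair of measurements at each stage and $O(\log\log d)$
measurements in all. \citet{qiu2024} brought that method to zeroth-order
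optimization with sparse gradients. \citet{price2013} proved that order
$\log\log d$ is necessary for sparse recovery, by tracking how acquired
information raises the signal-to-noise ratio. Our lower bound follows that
principle, but it needs the exact exponent of a polynomially small success
probability. Treating each magnitude at its own sampling rate goes back to
\citet{indyk2005}. The $\ell_q$ samplers of \citet{andoni2011} and
\citet{jayaram2018} use polylogarithmically many measurements, and our hard
background noise borrows their random scalings. Our debiasing step is Richardson
extrapolation, used in the manner of zero-noise extrapolation \citep{temme2017}.

\paragraph{Information-constrained optimization.}
Under communication constraints, extra bits are known to help more for sparse
observations than for Gaussian ones \citep{han2018,acharya2021}. Our reduction
from optimization to a one-sample problem uses the same kind of Assouad argument.
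Here the constraint is on the number of real measurements, and counting bits does
not give the answer. We know of no earlier determination of the exponents in
Eq.~\eqref{eq:theta}.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccccc}
\hline
Evaluations per sample $k$ & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
Euclidean bounds \citep{duchi2015,ye2026} & 1&1&1&1&1&1\\
This paper, parallel evaluations & 1&1/2&1/3&1/4&1/5&1/6\\
This paper, sequential evaluations & 1&1/2&1/3&1/5&1/8&1/13\\ \hline
\end{tabular}
\caption{Exponent of $d$ in the ratio of zeroth-order to first-order sample
complexity, for $q=1$ and small target error. The last two rows are tight up to
logarithms.}
\label{tab:rates}
\end{table}

\section{Preliminaries and Assumptions}\label{sec:prelim}

\subsection{Preliminaries}

Throughout, $d\ge2$, $k\ge2$, $m=k-1$, $q\in[1,2]$ and $1/p+1/q=1$. The letters
$C,c$ denote positive absolute constants that may change between occurrences.
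The variables $Z,Z_1,Z_2,\dots$ are independent standard normals, and $\phi_s$ is
the density of $sZ$.

An algorithm runs for $T$ rounds. In each round a fresh, hidden sample $\xi$ is
drawn, and the algorithm observes $f(\cdot;\xi)$ at $k$ points of $\RR^d$. The
sample is then discarded. The points may always depend on earlier rounds. In the
\emph{sequential} model they may also depend on values seen earlier in the same
round; in the \emph{parallel} model they may not. To treat both at once, write
$j^\circ=j$ in the sequential model and $j^\circ=1$ in the parallel model. Define
\begin{equation}\label{eq:theta}
F_1=F_2=1,\qquad F_{j+2}=F_{j+1}+\frac{F_{j^\circ}}q,\qquad
\theta=\max\Bigl\{\frac1{F_k},\,2-\frac2q\Bigr\}.
\end{equation}
For $q=1$ the sequential $F_k$ are the Fibonacci numbers. The parallel ones are
$F_k=1+(k-2)/q$. In both models,
\begin{equation}\label{eq:Fsum}
F_j=1+\frac1q\sum_{l\le j-2}F_{l^\circ}.
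\end{equation}

We first describe the estimator for a vector $g$ with $\|g\|_q\le1$ that is seen
through $m$ inner products. Once $k\ge2+2\log_2d$ we have $d^{1/F_k}\le2$. In all
upper bounds we may therefore ignore surplus evaluations and assume
$k\le2+\lceil2\log_2d\rceil$.

Fix $\varepsilon\in(0,1/4)$ and put $N=\lceil C_0\log^4(d/\varepsilon)\rceil$,
where $C_0$ is a large absolute constant. Let $a_0$ be the power of two in
$(d^{-1/q}/2,d^{-1/q}]$, and let $\cA=\{2,1,\frac12,\dots,a_0\}$ be the set of
scales. For a scale $a>a_0$, set
\begin{equation}\label{eq:params}
P=(da^q)^{1/F_k}\ge1,\qquad \rho_j=(a/N^2)^qP^{-F_j},\qquad
s_j=\rho_{j^\circ}^{1/q}.
\end{equation}
Let $h_a(t)=t\one\{|t|\le a\}$ and $H_a(t)=\EE h_a(t+aZ/N)$, and define the odd
function
\[
\psi_a(y)=\EE\Bigl[h_a\Bigl(y+\sqrt{a^2/N^2-s_1^2}\,Z\Bigr)
-h_{a/2}\Bigl(y+\sqrt{a^2/(4N^2)-s_1^2}\,Z\Bigr)\Bigr].
\]
Then $|\psi_a|\le2a$ and
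\begin{equation}\label{eq:psi}
\EE\,\psi_a(t+s_1Z)=H_a(t)-H_{a/2}(t).
\end{equation}
The extrapolation nodes and weights are
\begin{equation}\label{eq:nodes}
\lambda_\nu=\frac{\nu^2}{N^2},\qquad
w_\nu=\frac{2(-1)^{\nu-1}(N!)^2}{(N-\nu)!\,(N+\nu)!},\qquad \nu=1,\dots,N.
\end{equation}

\begin{algorithm}[t]
\caption{Gradient estimator from $m=k-1$ linear measurements}\label{alg:est}
\begin{algorithmic}[1]
\STATE Draw $a$ uniformly from $\cA$.
\STATE If $a=a_0$, draw a uniform coordinate $i$, measure $y=g_i+a_0Z/N$, and
return $\hat g=|\cA|\,d\,h_{a_0}(y)\,e_i$.
\STATE Otherwise draw $\nu$ uniformly from $\{1,\dots,N\}$ and put
$\lambda=\lambda_\nu$.
\STATE Give each coordinate $l$ independent \emph{labels}: membership in
$S_1=S_2$, with probability $\lambda\rho_1$; a uniform sign $\chi_l$; and
$r_{2l},\dots,r_{ml}$, uniform on $[1,2]$. Put $r_{1l}=1$.
\FOR{$j=1,\dots,m$}
\STATE Put $u_{jl}=\chi_l\one\{l\in S_{j^\circ}\}/r_{jl}$ and measure
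$y_j=\ip{u_j,g}+s_jZ_j$.
\STATE If $|y_j|\notin[a/16,4a]$, put $X=0$ and return $\hat g=0$.
\STATE If $j\ge2$, put
$S_{j+1}=\{l\in S_j:|r_{jl}y_j-r_{j-1,l}\,y_{j-1}|\le4Ns_{j-1}\}$.
\ENDFOR
\STATE Put $X_l=\chi_l\psi_a(y_1)\one\{l\in S_k\}/(\lambda\rho_1)$ for each $l$.
If $|S_k|>N$, reset $X=0$.
\STATE Return $\hat g=|\cA|\,Nw_\nu X$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:est} adds the Gaussian terms to its measurements itself. To
use it for optimization, we replace $\ip{u,g}$ by the scaled finite difference
\begin{equation}\label{eq:fd}
\frac{f(x+\alpha u;\xi)-f(x;\xi)}{\alpha B},
\end{equation}
where $B$ bounds the $\ell_q$ norm of the stochastic gradient with high
probability. This takes $k$ evaluations of one sample. We average $B\hat g$ over
a batch of rounds to obtain $\bar g_t$, and we run projected stochastic gradient
descent (SGD),
\begin{equation}\label{eq:sgd}
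x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_t\bar g_t),
\end{equation}
with the Euclidean projection. The remaining parameters are set in
Section~\ref{sec:upper}.

\subsection{Assumptions}

We consider two problem classes. Their parameters are known to the algorithm.

\begin{assumption}[Smooth, strongly convex problems]\label{ass:S}
In the Euclidean norm, $f$ is $\mu$-strongly convex, every $f(\cdot;\xi)$ has an
$L$-Lipschitz gradient, and the minimizer $x^*$ over $\RR^d$ has norm at most
$R_0$. For every $x$,
\[
\EE\nabla f(x;\xi)=\nabla f(x),\qquad
\EE\exp\bigl(\|\nabla f(x;\xi)-\nabla f(x)\|_q^2/\sigma^2\bigr)\le e.
\]
\end{assumption}

For $q=2$ these are the oracle assumptions of \citet{ye2026}.

\begin{assumption}[Convex Lipschitz problems]\label{ass:L}
Every $f(\cdot;\xi)$ is convex on $\RR^d$ and $G(\xi)$-Lipschitz in $\ell_p$,
with $\EE\exp(G(\xi)^2/\sigma^2)\le e$. The output must lie in the unit $\ell_p$
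ball, and $x^*$ minimizes $f$ over that ball.
\end{assumption}

\section{Main Results}\label{sec:main}

Both theorems hold in either oracle model, with the corresponding values of $F_k$
and $\theta$.

\begin{theorem}[High-probability last-iterate rates]\label{thm:upper}
Let $0<\delta\le1/2$ and $\Lambda=\log(dT/\delta)$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{ass:S} hold, and suppose that
\[
T\ge C\Lambda^C(L/\mu)^2\,d^{2/q-1+\theta}\log(2+dLR_0/\sigma).
\]
Then a restarted run of Eq.~\eqref{eq:sgd} uses at most $T$ rounds, and with
probability at least $1-\delta$ its last iterate $\hat x$ satisfies
\[
f(\hat x)-f(x^*)\le C\Lambda^C\,\frac{\sigma^2d^{\theta}}{\mu T}.
\]
\item[(b)] Let Assumption~\ref{ass:L} hold and let $T\ge1$. Then a run of
Eq.~\eqref{eq:sgd}, with randomly perturbed query points, uses at most $T$
rounds, and with probability at least $1-\delta$ its last iterate satisfies
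\[
f(\hat x)-f(x^*)\le C\Lambda^C\sigma\sqrt{\frac{d^{2/q-1+\theta}}T}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $T\ge d^{1+1/F_k}$ and $\Gamma=(C\log(ed))^{2k+4}$. Consider any randomized
algorithm that uses $T$ rounds and outputs $\hat x$.
\begin{enumerate}
\item[(a)] If $L\ge3\mu$ and $R_0\ge\sigma/\mu$, then on some instance of
Assumption~\ref{ass:S}, with probability at least $1/4$,
\[
f(\hat x)-f(x^*)\ge\frac{\sigma^2d^\theta}{\Gamma\mu T}.
\]
\item[(b)] On some instance of Assumption~\ref{ass:L}, with probability at least
$1/4$,
\[
f(\hat x)-f(x^*)\ge\sigma\sqrt{\frac{d^{2/q-1+\theta}}{\Gamma T}}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Sample complexity on the cube]\label{cor:cube}
Let Assumption~\ref{ass:L} hold with $q=1$ and $\sigma=1$. Fix $k$ and let
$\epsilon\le1/(2\sqrt\Gamma)$. Up to factors polylogarithmic in $d/\epsilon$, the
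number of samples needed to reach error $\epsilon$ with probability $4/5$ is
\[
\frac{d^{1+1/F_k}}{\epsilon^2}\quad\text{(sequential, $F_k$ Fibonacci)},\qquad
\frac{d^{1+1/(k-1)}}{\epsilon^2}\quad\text{(parallel)}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper}(b). For the converse, apply
Theorem~\ref{thm:lower}(b) at
$T=\lfloor d^{1+\theta}/(2\Gamma\epsilon^2)\rfloor\ge d^{1+\theta}$.
\end{proof}

With stochastic gradients, the same problem takes order $d/\epsilon^2$ samples
\citep{agarwal2012}. The next corollary identifies how many evaluations it takes
to match this up to logarithms.

\begin{corollary}[Golden-ratio threshold]\label{cor:threshold}
Let $q=1$ and $\varphi=(1+\sqrt5)/2$, and use the sequential model. If
$k\ge\log_\varphi\log d+2$, the factor $d^\theta$ in Theorem~\ref{thm:upper} is
at most $e$. If $k\le(1-\eta)\log_\varphi\log d$ for a fixed $\eta\in(0,1)$, the
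factor $d^\theta/\Gamma$ in Theorem~\ref{thm:lower} is at least
$\exp(\frac12(\log d)^\eta)$ for all large $d$.
\end{corollary}

\begin{proof}
Use $\varphi^{k-2}\le F_k\le\varphi^k$. In the second case
$\log\Gamma=O((\log\log d)^2)$.
\end{proof}

\begin{remark}[Scope of the results]
The theorems identify the exponents of $d$ and $T$. The powers of the logarithms
are large and have not been optimized. We do not claim optimality of the
dependence on $\delta$ or of the burn-in. For $q=1$ every additional evaluation
lowers $\theta$. For $q>1$ the exponent reaches $2-2/q$ after finitely many
evaluations, and for $q=2$ it is always $1$. Some of the hard instances contain
a large random additive constant, which both assumptions allow.
\end{remark}

\section{Convergence Analysis}\label{sec:upper}

We bound the bias and the variance of Algorithm~\ref{alg:est}, and then show that
a batch of estimates can stand in for a bounded stochastic gradient. Call a
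quantity \emph{negligible} if its absolute value is at most
$(Nd)^{Ck}e^{-\sqrt N/4}$. We have $k\le C\log d$ and
$\sqrt N\ge\sqrt{C_0}\log^2(d/\varepsilon)$. For large $C_0$, the negligible
quantities below are therefore at most $\varepsilon$, and moreover
\begin{equation}\label{eq:Nlarge}
N\ge128,\qquad |\cA|\le N,\qquad m(m+\sqrt N)\le N/6.
\end{equation}

\subsection{Bias of the Estimator}

Fix a scale $a>a_0$, and write $X^\lambda$ for the vector $X$ produced at the
node $\lambda$. Let $\cY$ be the set of $y\in\RR^m$ with $a/16\le|y_j|\le4a$ for
all $j$. For a deterministic $y\in\cY$, let $S_j(y)$ and $u_j(y)$ be the sets and
vectors obtained by running the loop with $y$ in place of the measurements. The
membership of $l$ in $S_j(y)$, and the entry $u_{jl}(y)$, depend only on the
labels of $l$. Freezing the transcript thus makes the coordinates independent.

\begin{lemma}[Frozen transcripts]\label{lem:frozen}
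Let $M=(16N^2d)^m$.
\begin{enumerate}
\item[(a)] For $y\in\cY$ and $j\le k$, we have
$\PP(l\in S_j(y)\mid l\in S_1)\le\rho_j/\rho_1$.
\item[(b)] Given the labels, the transcript has density
$\prod_j\phi_{s_j}(y_j-\ip{u_j(y),g})$ on $\cY$. Moreover,
$\operatorname{vol}(\cY)/\prod_js_j\le M$.
\item[(c)] The probability that the loop finishes with $|S_k|>N$ is at most
$M/N!$.
\end{enumerate}
\end{lemma}

At sampling rate zero, a sampled coordinate would meet no interference. The
algorithm cannot run at that rate, but its mean is smooth enough in the rate to
be extrapolated there.

\begin{lemma}[Cancellation of interference]\label{lem:cancel}
If $\|g\|_q\le1$, then for every coordinate $i$ the difference
\[
\sum_{\nu=1}^Nw_\nu\,\EE X_i^{\lambda_\nu}-\bigl(H_a(g_i)-H_{a/2}(g_i)\bigr)
\]
is negligible.
\end{lemma}

\subsection{Variance of the Estimator}

The estimate vanishes unless the first measurement is unusually large. Markov's
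inequality therefore controls true and false detections together.

\begin{lemma}\label{lem:var}
At every scale $a>a_0$ and every node $\lambda$, we have
$\|X^\lambda\|_2\le CN^7d^\theta$ for all $g$. If $\|g\|_q\le1$, then also
$\EE\|X^\lambda\|_2^2\le CN^9d^\theta$.
\end{lemma}

\begin{proposition}\label{prop:est}
Let $V=CN^{13}d^\theta$. Algorithm~\ref{alg:est} always returns
$\|\hat g\|_2\le V$. If $\|g\|_q\le1$, then $\EE\|\hat g\|_2^2\le V$ and
$\|\EE\hat g-g\|_2\le\varepsilon$.
\end{proposition}

\begin{proof}
At the scale $a_0$ we have $|d\,h_{a_0}(y)|^2\le d^{2-2/q}\le d^\theta$. Together
with Lemma~\ref{lem:var}, $|w_\nu|\le2$ and $|\cA|\le N$, this gives the first
two claims. By Lemma~\ref{lem:cancel}, $\EE\hat g_i$ differs negligibly from
\[
H_{a_0}(g_i)+\sum_{a>a_0}\bigl(H_a(g_i)-H_{a/2}(g_i)\bigr)=H_2(g_i).
\]
Since $|g_i|\le1$, the Gaussian tail bound makes $H_2(g_i)-g_i$ negligible. The
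sum of these errors over $i$ is still negligible.
\end{proof}

\subsection{From Measurements to Stochastic Gradients}

\begin{lemma}[Batching]\label{lem:batch}
Let $g$ be random with $\EE\exp(\|g\|_q^2/G^2)\le e$. Put
\[
B=G\sqrt{1+2\log(V/\varepsilon)},\qquad
W=\bigl\lceil C(B/G)^2V\log(2/\varepsilon)\bigr\rceil.
\]
Run Algorithm~\ref{alg:est} on $W$ independent copies of $g/B$, and let $\bar g$
be $B$ times the average output. Then $\bar g$ is within total variation distance
$2W\varepsilon$ of a random vector $\tilde g$ that satisfies $\EE\tilde g=\EE g$
and $\|\tilde g-\EE g\|_2\le G$ almost surely.
\end{lemma}

The added Gaussian noise also hides the finite-difference error, so that error
never enters the descent analysis.

\begin{lemma}[Finite differences]\label{lem:fd}
Under Assumption~\ref{ass:S}, put $x'=x$ and $L'=Ld$. Under
Assumption~\ref{ass:L}, put $x'=x+\alpha_0z$ with $z$ uniform on $[-1,1]^d$, and
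put $L'=\sigma d^3/\alpha_0$. Consider Algorithm~\ref{alg:est} run on
$\nabla f(x';\xi)/B$, and the same algorithm run with the
differences~\eqref{eq:fd} at $x'$. If $\alpha\le\varepsilon B/(2kN^2dL')$, their
outputs are within total variation distance $\varepsilon$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Take $\varepsilon=\delta/(6T)$, so that $W\le C\Lambda^Cd^\theta$. Each step of
Eq.~\eqref{eq:sgd} uses $W$ rounds. By Lemmas~\ref{lem:batch} and~\ref{lem:fd},
we can couple the run, step by step, to SGD with an exactly unbiased oracle whose
error is at most $G$. The coupling fails with probability at most
$3T\varepsilon=\delta/2$. We apply the last-iterate bounds of
Lemma~\ref{lem:sgd} to the coupled run.

\paragraph{Part (a).}
Put $c_d=d^{1/q-1/2}$, so that $\|\cdot\|_q\le c_d\|\cdot\|_2$, and put
$R_*=\sigma/(c_dL)$. Let $\mathcal X$ be a Euclidean ball of radius $R\ge R_*$
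that contains $x^*$. On $\mathcal X$ we have $\|\nabla f\|_2\le2LR$, and hence
\[
G:=3c_dLR\ge\sigma+\|\nabla f(x)\|_q .
\]
By the triangle inequality and convexity of $t\mapsto e^{t^2}$, the vector
$\nabla f(x;\xi)$ satisfies the hypothesis of Lemma~\ref{lem:batch} with this
$G$. After $n\le T$ steps, Lemma~\ref{lem:sgd}(b) gives error at most
$C\Lambda^2G^2/(\mu n)$, except with probability $\delta/(2T)$.

For $n=\lceil C\Lambda^2c_d^2(L/\mu)^2\rceil$ this error is at most $\mu R^2/8$.
By strong convexity the last iterate is then within $R/2$ of $x^*$, and we
restart on the ball of radius $R/2$ around it. We begin at the origin with the
smallest radius $2^JR_*\ge R_0$, $J\ge0$. The condition on $T$ ensures that the
$J$ halving stages use at most $T/2$ rounds, and that $T\ge4W$. The final stage
has $R=R_*$ and $G=3\sigma$, and it takes $\lfloor T/(2W)\rfloor$ steps. Its
error is at most $C\Lambda^2\sigma^2W/(\mu T)$. A union bound over at most $T$
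stages finishes the proof.

\paragraph{Part (b).}
If $T<2W$, return the origin, whose error is at most $\sigma$. Otherwise take
$\alpha_0=1/(dT)$ and $f_0(x)=\EE f(x+\alpha_0z)$. The function $f_0$ is convex
and $|f_0-f|\le\sigma/T$. The vector $\nabla f(x+\alpha_0z;\xi)$ exists almost
surely, has mean $\nabla f_0(x)$, and has $\ell_q$ norm at most $G(\xi)$. So
Lemma~\ref{lem:batch} applies with $G=\sigma$, and $\|\nabla f_0\|_2\le\sigma$.
The unit $\ell_p$ ball has Euclidean diameter $2d^{1/q-1/2}$. Now apply
Lemma~\ref{lem:sgd}(a) to $f_0$, with $\lfloor T/W\rfloor$ steps and failure
probability $\delta/2$.
\end{proof}

\section{Lower-Bound Analysis}\label{sec:lower}

The information in one round will be bounded by the probability of locating a
hidden spike. Let $I$ be uniform on $\{1,\dots,d\}$, let $\zeta$ be independent
and uniform on $[-1,1]$, and put $\Lambda_0=\log(ed)$. A \emph{strategy} makes
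$m$ measurements, sequentially or in parallel according to the model, and then
guesses $I$. It may be randomized.

\subsection{Locating a Spike of Unknown Amplitude}

We start with independent noise in each measurement. The
recurrence~\eqref{eq:theta} already appears here.

\begin{lemma}[Independent noise]\label{lem:clean}
Let $A\ge1$ and $m\le d$. Suppose that a strategy chooses vectors $v_j$ with
$\|v_j\|_q^q\le Ad$ and observes $y_j=\zeta v_{jI}+Z_j$. Then it guesses $I$ with
probability at most $A\,(C\log(eAd))^{2m}\,d^{-1/F_k}$.
\end{lemma}

\subsection{A Background That Cannot Be Cancelled}

In the optimization problem, all measurements of a round see the same noise
vector. We need a vector of small $\ell_q$ norm that nevertheless acts like the
independent noise of Lemma~\ref{lem:clean}. Let $\tau_1,\dots,\tau_d$ be
independent and uniform on $[0,1]$. Let $D$ be the diagonal matrix with entries
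$D_l=\min\{1,(d\tau_l)^{-1/q}\}$, and let $z$ be a standard Gaussian vector in
$\RR^d$. All of these are independent of each other and of $(I,\zeta)$.

\begin{lemma}[Exact measurements]\label{lem:spike}
A strategy that makes $m$ exact linear measurements of $\zeta e_I+Dz$ guesses $I$
with probability at most $(C\Lambda_0)^{2k}d^{-1/F_k}$. Moreover,
$\PP(\|Dz\|_q>12\Lambda_0^2)\le1/d$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use two families of instances, one for each term in $\theta$. Each family is
indexed by $v\in\{\pm1\}^d$ and is built from a random vector $g$ with mean
$\beta v$. Let $Q_v$ be the law of the whole interaction, including the random
seed of the algorithm. Let $v^i$ be $v$ with its $i$-th sign flipped. For both
families we will verify that
\begin{equation}\label{eq:kl}
\sum_{i=1}^d\mathrm{KL}(Q_v\|Q_{v^i})\le d/8\qquad\text{for all }v.
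\end{equation}

\paragraph{Reduction to testing.}
By Eq.~\eqref{eq:kl} and Pinsker's inequality, the average over $(v,i)$ of
$\mathrm{TV}(Q_v,Q_{v^i})$ is at most $1/4$. For uniform $v$, the expected number
of $i$ with $\hat x_iv_i\le0$ is therefore at least $3d/8$. So for some $v$ this
number is at least $d/8$ with probability at least $1/4$. We work on this event.

In part (a) the minimizer will be $x^*=\beta v/(2\mu)$. Strong convexity then
gives error at least $d\beta^2/(64\mu)$. In part (b) we will have
$f(x)=-\beta\ip{v,x}$ on the unit $\ell_p$ ball. H\"older's inequality then gives
error at least $\beta(d^{1/q}-(7d/8)^{1/q})\ge\beta d^{1/q}/16$. It suffices to
show that one of the families has
\begin{equation}\label{eq:goal}
d\beta^2\ge\frac{\sigma^2d^\theta}{(C\Lambda_0)^{2k+4}\,T}.
\end{equation}
Both families have $\|\beta v\|_2\le\sigma$, so that $\|x^*\|_2\le R_0$ in
part~(a).

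\paragraph{The dense family.}
Let $s=\sigma d^{-1/q}/4$, $\gamma^2=d/(16kT)\le1$ and $g=s(\gamma v+z)$. The
sample loss is $\mu\|x\|_2^2-\ip{g,x}$ in part (a) and $-\ip{g,x}$ in part (b).
Both $\|g\|_q^2$ and $\|g-\EE g\|_q^2$ are at most $\sigma^2(1+\|z\|_2^2/d)/8$,
which gives the required exponential moments.

After Gram--Schmidt, a round consists of at most $k$ orthonormal measurements of
$g$. Given the past, a measurement along $u$ is normal with mean
$s\gamma\ip{u,v}$ and variance $s^2$. It contributes $2\gamma^2u_i^2$ to the
$i$-th divergence. The sum in Eq.~\eqref{eq:kl} is thus at most
$2\gamma^2kT=d/8$. Here $d\beta^2=\sigma^2d^{2-2/q}/(256kT)$, which proves
Eq.~\eqref{eq:goal} when $\theta=2-2/q$.

\paragraph{The spike family.}
Let
\[
g=\frac{\sigma}{26\Lambda_0^2}
\bigl(\zeta e_I+Dz\,\one\{\|Dz\|_q\le12\Lambda_0^2\}\bigr),
\]
so that $\|g\|_q\le\sigma/2$. Write $\PP_0$ for the law of $(I,\zeta,D,z)$ used
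above. Instance $v$ has density $1+\gamma v_I\operatorname{sign}\zeta$ with
respect to $\PP_0$, where $\gamma\le1/2$ is chosen below. Then
$\beta=\sigma\gamma/(52\Lambda_0^2d)$.

Fix a bounded $C^2$ function $h$ with $h(t)=t$ on $[-1,1]$ and $|h'|,|h''|\le1$.
Put $\Phi(x)_l=(\sigma/\mu)h(\mu x_l/\sigma)$. The sample loss is
$\Psi(x,g)+\vartheta$, where $\vartheta$ is independent and uniform on
$[-\Omega,\Omega]$, and
\[
\Psi(x,g)=\begin{cases}
\mu\|x\|_2^2-\ip{g,\Phi(x)}&\text{in part (a)},\\
\max\{-\ip{g,x},\ \sigma(\|x\|_p-2)\}&\text{in part (b)}.
\end{cases}
\]
In part (a) the Hessian lies between $3\mu/2$ and $5\mu/2$, the gradient noise
has $\ell_q$ norm at most $\sigma$, and $x^*=\beta v/(2\mu)$. In part (b) the
loss is convex and $\sigma$-Lipschitz in $\ell_p$. It equals
$-\ip{g,x}+\vartheta$ on the unit ball, and it does not depend on $g$ when
$\|x\|_p\ge4$. In both parts, the oscillation of $\Psi(x,\cdot)$ over the support
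of $g$ is bounded uniformly in $x$. Also, $\Psi(x,g)$ always equals one of at
most two known affine functions of $g$.

\paragraph{One round rarely locates the spike.}
Fix the past and the seed, and let $Y=(Y_1,\dots,Y_k)$ be the values seen in one
round at the points $x_1,\dots,x_k$. Choose $\Omega$ so large that, for every
$x_1$, the law of $Y_1$ given $(I,g)$ is within total variation distance $1/d$ of
a law that does not depend on $(I,g)$. At a cost of $1/d$ we may then treat $Y_1$
as private randomness. The other values are
\[
Y_j=Y_1+\Psi(x_j,g)-\Psi(x_1,g),\qquad j=2,\dots,k.
\]
A strategy can guess at random which affine piece is active at each of the $k$
points. With probability at least $2^{-k}$ all its guesses are right, and then it
reproduces $Y$ from $m$ linear measurements of $g$. The truncation of $Dz$ costs
another $1/d$. Write $\pi_i(Y)=\PP_0(I=i\mid Y)$. Lemma~\ref{lem:spike} now
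gives, after enlarging $C$,
\[
\EE_0\max_i\pi_i(Y)\le\bar\pi:=(C\Lambda_0)^{2k}d^{-1/F_k}.
\]

\paragraph{Information per round.}
Under instance $v$, the density of $Y$ with respect to its law under $\PP_0$ is
\[
1+\gamma\sum_iv_it_i(Y)\ge\tfrac12,\qquad
t_i(Y)=\EE_0[\one\{I=i\}\operatorname{sign}\zeta\mid Y],
\]
and $|t_i|\le\pi_i$. We bound KL divergence by $\chi^2$ divergence. The round
then contributes at most
\[
\sum_i2\,\EE_0(2\gamma t_i)^2\le8\gamma^2\,\EE_0\sum_i\pi_i^2\le8\gamma^2\bar\pi
\]
to the sum in Eq.~\eqref{eq:kl}, whatever the past. Take
$\gamma^2=d/(64T\bar\pi)$. Since $T\ge d^{1+1/F_k}$, we have $\gamma\le1/2$. The
chain rule gives Eq.~\eqref{eq:kl}. Finally,
$d\beta^2=c\sigma^2/(\Lambda_0^4\bar\pi T)$, which proves Eq.~\eqref{eq:goal}
when $\theta=1/F_k$.
\end{proof}

\section{Conclusion}

Under $\ell_1$ gradient noise, the factor $d$ in the two-point rate belongs to
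the number two. For fixed $k$ and long horizons, $k$ evaluations per sample
reduce it to $d^{1/F_k}$ sequentially and to $d^{1/(k-1)}$ in parallel, and
neither exponent can be improved. The right logarithmic factors, the rates at
short horizons, and the effect of returning to old samples remain open.

\appendix

\section{Useful Lemmas}

\begin{lemma}[\citealp{harvey2019}, Theorems 3.1 and 3.2, rescaled]
\label{lem:sgd}
Let $\mathcal X$ be compact and convex with Euclidean diameter at most $\Delta$.
Let $f$ be convex with $\|\nabla f\|_2\le G$ on $\mathcal X$. Run $n\ge2$ steps
of projected SGD with conditionally unbiased gradients whose errors have
Euclidean norm at most $G$ almost surely. For $\delta\le1/2$, with probability at
least $1-\delta$, the error of the last iterate is at most
\begin{enumerate}
\item[(a)] $CG\Delta\log n\log(1/\delta)/\sqrt n$, if
$\eta_t=\Delta/(G\sqrt t)$;
\item[(b)] $CG^2\log n\log(1/\delta)/(\mu n)$, if $f$ is $\mu$-strongly convex
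and $\eta_t=1/(\mu t)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Vector Bernstein inequality; \citealp{pinelis1994}]\label{lem:bern}
Consider $n$ independent centered random vectors with Euclidean norm at most $b$
and second moment at most $v$. With probability at least $1-\varepsilon$, their
average has norm at most
$C\bigl(\sqrt{v\log(2/\varepsilon)/n}+b\log(2/\varepsilon)/n\bigr)$.
\end{lemma}

\begin{lemma}[Extrapolation]\label{lem:extra}
The weights in Eq.~\eqref{eq:nodes} satisfy $|w_\nu|\le2$. For every real
polynomial $Q$,
\[
\Bigl|\sum_\nu w_\nu Q(\lambda_\nu)-Q(0)\Bigr|
\le\frac1{N!}\max_{[0,1]}|Q^{(N)}|.
\]
\end{lemma}

\begin{proof}
The first claim follows from $(N!)^2\le(N-\nu)!(N+\nu)!$. The Lagrange basis
polynomial of the node $\lambda_\nu$ takes the value
$\prod_{n\ne\nu}n^2/(n^2-\nu^2)$ at zero. This equals $w_\nu$, because
\[
\prod_{n\ne\nu}(n-\nu)=(-1)^{\nu-1}(\nu-1)!(N-\nu)!,\qquad
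\prod_{n\ne\nu}(n+\nu)=\frac{(N+\nu)!}{2\nu\cdot\nu!}.
\]
The inequality is the Lagrange remainder formula, since
$\prod_\nu\lambda_\nu\le1$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

We repeatedly use three consequences of Eq.~\eqref{eq:params}:
\[
\rho_1\le\tfrac12,\qquad \rho_k=N^{-2q}/d,\qquad
\frac a{N^2}\ge s_1\ge\dots\ge s_m\ge\frac1{N^2d}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
(a) The claim is trivial for $j\le2$. For $j\ge2$, the event $l\in S_j(y)$ does
not involve $r_{jl}$. To remain in $S_{j+1}(y)$, the label $r_{jl}$ must fall in
an interval of length
\[
\frac{8Ns_{j-1}}{|y_j|}\le\frac{128}N\,P^{-F_{(j-1)^\circ}/q}
\le\frac{\rho_{j+1}}{\rho_j}.
\]
The last inequality uses the recurrence~\eqref{eq:theta}. Induction on $j$ gives
the claim.

(b) Given the labels, $u_j$ is determined by $y_1,\dots,y_{j-1}$. The density is
therefore the product of the conditional normal densities. For the second claim,
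$\operatorname{vol}(\cY)\le(8a)^m\le16^m$ and $1/s_j\le N^2d$.

(c) For fixed $y$, the coordinates belong to $S_k(y)$ independently, each with
probability at most $\rho_k\le1/d$. Hence $\PP(|S_k(y)|>N)\le1/N!$. The density
in (b) is at most $1/\prod_js_j$. Integrating over $\cY$ gives the bound $M/N!$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Before the reset in Algorithm~\ref{alg:est}, we have
$|X_i^\lambda|\le2a/(\lambda\rho_1)\le4N^6d$. By Lemma~\ref{lem:frozen}(c),
omitting the reset changes the means negligibly. We omit it from now on.

\emph{A formula for the mean.}
For $y\in\cY$, let $U_l(y)=(u_{1l}(y),\dots,u_{ml}(y))$. With $y$ frozen, let
$p_{\lambda,y}$ be the density on $\RR^m$ of
\[
\sum_{l\ne i}g_lU_l(y)+(s_1Z_1,\dots,s_mZ_m).
\]
Conditioning on $i\in S_1$ cancels the factor $1/(\lambda\rho_1)$.
Lemma~\ref{lem:frozen}(b) and Fubini's theorem give
$\EE X_i^\lambda=E(\lambda)$, where
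\[
E(\lambda)=\EE\Bigl[\int_{\cY}\chi_i\psi_a(y_1)\one\{i\in S_k(y)\}\,
p_{\lambda,y}\bigl(y-g_iU_i(y)\bigr)\,dy\Bigm|i\in S_1\Bigr].
\]
The expectation is over the remaining labels of $i$. The formula defines
$E(\lambda)$ for all $\lambda\in[0,1]$, and $\lambda$ enters only through
$p_{\lambda,y}$.

\emph{Extrapolation to $\lambda=0$.}
The vectors $U_l(y)$ are independent and symmetric. Write $t_j=s_j\omega_j$. The
characteristic function of $p_{\lambda,y}$ at $\omega$ is
$e^{-\|t\|_2^2/2}Q(\lambda)$, where
\[
Q(\lambda)=\prod_{l\ne i}(1-\lambda c_l),\qquad
c_l=\rho_1\EE\bigl[1-\cos(g_l\ip{\omega,U_l(y)})\bigm|l\in S_1\bigr]\in[0,1].
\]
We have $1-\cos x\le|x|^q$ and $|u_{jl}|\le\one\{l\in S_{j^\circ}\}$.
Lemma~\ref{lem:frozen}(a) therefore gives
\[
\sum_lc_l\le m\sum_l|g_l|^q\sum_j|\omega_j|^q\rho_{j^\circ}
\le m\sum_j|t_j|^q\le m(m+\|t\|_2^2).
\]
On $[0,1]$ every factor of $Q$ lies in $[0,1]$, so $|Q|\le1$ and
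$|Q^{(N)}|\le(\sum_lc_l)^N$. If $\|t\|_2^2\le\sqrt N$, then
Eq.~\eqref{eq:Nlarge} and Lemma~\ref{lem:extra} give
\[
\Bigl|\sum_\nu w_\nu Q(\lambda_\nu)-Q(0)\Bigr|\le\frac{(N/6)^N}{N!}\le2^{-N}.
\]
For all other $t$ the left side is at most $2N+1$, and
$e^{-\|t\|_2^2/2}\le e^{-\sqrt N/4}e^{-\|t\|_2^2/4}$. By Fourier inversion,
uniformly in $y\in\cY$,
\[
\Bigl\|\sum_\nu w_\nu p_{\lambda_\nu,y}-p_{0,y}\Bigr\|_\infty
\le\frac{2^{-N}+(2N+1)e^{-\sqrt N/4}}{\prod_js_j}.
\]
Since $|\psi_a|\le4$ and $\operatorname{vol}(\cY)/\prod_js_j\le M$, the
difference $\sum_\nu w_\nu E(\lambda_\nu)-E(0)$ is negligible.

\emph{The value at $\lambda=0$.}
Consider the run with $S_1=\{i\}$, in which $y_1=\chi_ig_i+s_1Z_1$. The number
$E(0)$ is the mean of $\chi_i\psi_a(y_1)$ restricted to the event that the loop
finishes with $i\in S_k$. We show that this restriction has a negligible effect.

If $|y_1|>2a$, both terms in $\psi_a(y_1)$ are negligible by the Gaussian tail
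bound. If $|y_1|<a/4$, both differ negligibly from $y_1$, so their difference is
negligible. The event $\max_j|Z_j|>N$ has negligible probability. It remains to
consider $a/4\le|y_1|\le2a$ and $\max_j|Z_j|\le N$. As long as $i$ has survived,
we then have $|r_{ji}y_j-\chi_ig_i|\le2Ns_j$. Consecutive values of $r_{ji}y_j$
differ by at most $4Ns_{j-1}$, so $i$ passes the next test. Also,
$|r_{ji}y_j-y_1|\le3a/N$, so $|y_j|\in[a/16,4a]$. By induction the loop finishes
with $i\in S_k$.

Thus $E(0)$ differs negligibly from $\EE[\chi_i\psi_a(\chi_ig_i+s_1Z)]$. Since
$\psi_a$ is odd, Eq.~\eqref{eq:psi} shows that this equals
$H_a(g_i)-H_{a/2}(g_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The vector $X^\lambda$ has at most $N$ nonzero entries, and $\lambda\ge N^{-2}$.
Hence
\[
\|X^\lambda\|_2\le2N^{5/2}(a/\rho_1)\,\one\{|y_1|\ge a/16\},\qquad
1/\rho_1\le N^4a^{-q}P.
\]
If $\|g\|_q\le1$, Jensen's inequality over the signs gives
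\[
\EE|\ip{u_1,g}|^q\le\EE\Bigl(\sum_{l\in S_1}g_l^2\Bigr)^{q/2}
\le\EE\sum_{l\in S_1}|g_l|^q\le\rho_1 .
\]
So $\EE|y_1|^q\le4\rho_1$ and $\PP(|y_1|\ge a/16)\le C\rho_1a^{-q}$. It follows
that $\EE\|X^\lambda\|_2^2\le CN^9a^{2-2q}P$. Since $a^{q-1}\le2$, we also have
$\|X^\lambda\|_2\le CN^7a^{2-2q}P$ for every $g$.

Put $x=da^q\in[1,4d]$. Then $a^{2-2q}P=(d/x)^{2-2/q}x^{1/F_k}$. This is a
constant times a power of $x$, so it is largest at an endpoint. Both endpoint
values are at most $4d^\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
We may assume $W\varepsilon<1$. Markov's inequality gives
$\PP(\|g\|_q>B)\le(\varepsilon/V)^2$, and Jensen's inequality gives
$\EE\|g\|_2^2\le G^2$. By Proposition~\ref{prop:est} and the Cauchy--Schwarz
inequality, a single rescaled output satisfies
\[
\|B\hat g\|_2\le BV,\qquad \EE\|B\hat g\|_2^2\le2B^2V,\qquad
\|B\,\EE\hat g-\EE g\|_2\le3B\varepsilon\le G/2 .
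\]
Lemma~\ref{lem:bern} now shows that $\|\bar g-\EE g\|_2\le G$ with probability at
least $1-\varepsilon$. Let $g'=\bar g$ on this event and $g'=\EE g$ otherwise.
The bias $b=\EE g'-\EE g$ satisfies
\[
\|b\|_2\le3B\varepsilon+\varepsilon(BV+G)\le GW\varepsilon.
\]
Put $\eta=W\varepsilon$. Using an independent coin, let $\tilde g=g'$ with
probability $1-\eta$, and let $\tilde g=\EE g-(1-\eta)b/\eta$ otherwise. Then
$\tilde g$ has both required properties. It differs from $\bar g$ with
probability at most $\varepsilon+\eta\le2W\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fd}]
Let $\mathcal R(v)=f(x'+v;\xi)-f(x';\xi)-\ip{\nabla f(x';\xi),v}$, and put
$\mathcal E=\sup_{\|u\|_\infty\le1}|\mathcal R(\alpha u)|/\alpha$. Every
measurement has $\|u\|_\infty\le1$, and its added normal noise has standard
deviation at least $1/(2N^2d)$. Coupling the measurements one at a time bounds
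the total variation distance by $2kN^2d\,\EE\mathcal E/B$. It suffices to show
$\EE\mathcal E\le\alpha L'$.

Under Assumption~\ref{ass:S} this follows from smoothness. Under
Assumption~\ref{ass:L}, $\mathcal R$ is convex and nonnegative, and
$\|\alpha u\|_1\le t:=\alpha d$. Hence
\[
\mathcal R(\alpha u)\le\sum_i\bigl[\mathcal R(te_i)+\mathcal R(-te_i)\bigr].
\]
Each bracket is a second difference, with step $t$, of a convex
$G(\xi)$-Lipschitz function of $x'_i$. Its integral over $x_i'\in\RR$ is at most
$2G(\xi)t^2$. The density of $x_i'$ is at most $1/(2\alpha_0)$, and
$\EE G(\xi)\le\sigma$. Therefore
$\EE\mathcal E\le d\sigma t^2/(\alpha\alpha_0)=\alpha L'$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
We may assume that the strategy is deterministic. Put $t=2\log(eAd)$. The event
$\max_j|Z_j|>t$ has probability at most $1/d$. Let $b_j$ be the smallest power of
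two that is at least $\max\{1,|v_{jI}|\}$. The profile $b=(b_1,\dots,b_m)$ takes
at most $(Ct)^m$ values. Fix one of them. Let $E$ be the event that this profile
occurs, that $\max_j|Z_j|\le t$, and that the guess is correct. On $E$ we have
$|y_j|\le2tb_j$ for all $j$.

Let $S$ be a set of at most $\varrho d$ coordinates that is determined by
$y_1,\dots,y_j$, where $0\le j\le m$. We claim that
\begin{equation}\label{eq:count}
\PP(E\cap\{I\in S\})\le2\varrho\,(4t)^m\prod_{l\le j-1}b_l .
\end{equation}
For $j=0$ this is clear. For $j\ge1$, we bound the first $j-1$ normal densities
by one. Given $I=i$, the density of $(y_1,\dots,y_j)$ is then at most
\[
\frac12\int_{-1}^1\phi_1(y_j-\zeta v_{ji})\,d\zeta
\le\min\{1,1/|v_{ji}|\}.
\]
This step uses the unknown amplitude. At pairs $(i,y)$ that are compatible with
the profile, the bound is at most $2/b_j$. Sum over $i\in S$, divide by $d$, and
integrate over the box $|y_l|\le2tb_l$, $l\le j$. This proves
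Eq.~\eqref{eq:count}.

Assume $\PP(E)>0$ and put $Q=8A(4t)^m/\PP(E)$. First take
$S=\{i:\max\{1,|v_{ji}|\}>b_j/2\}$. This set is determined by the first
$j^\circ-1$ observations, and it contains $I$ on $E$. By Markov's inequality we
may take $\varrho=4Ab_j^{-q}$. Next take $S$ to consist of the final guess, with
$\varrho=1/d$. Eq.~\eqref{eq:count} gives, respectively,
\[
b_j^q\le Q\prod_{l\le j^\circ-2}b_l\quad(1\le j\le m),\qquad
d\le Q\prod_{l\le k-2}b_l .
\]
By Eq.~\eqref{eq:Fsum} and induction, the first inequalities give
$b_j^q\le Q^{F_{j^\circ}}$. The last one then gives $d\le Q^{F_k}$, that is,
$\PP(E)\le8A(4t)^md^{-1/F_k}$. Sum over the profiles and add $1/d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
\emph{The norm bound.}
The variables $D_l^q$ are independent, lie in $[0,1]$, and have total mean
$\Lambda_0$. By Chernoff's bound their sum exceeds $4\Lambda_0$ with probability
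at most $e^{-2\Lambda_0}$. Also,
$\PP(\|z\|_\infty>3\sqrt{\Lambda_0})\le2de^{-9\Lambda_0/2}$. These two
probabilities add up to at most $1/d$. Outside the two events,
$\|Dz\|_q\le12\Lambda_0^2$.

For the main claim we may assume that $d$ is large and $k\le\Lambda_0$, since
otherwise the bound exceeds one. We may also assume that the strategy is
deterministic.

\emph{Normalizing the measurements.}
If a measurement vector lies in the span of the earlier ones, replace it by one
that does not. Then subtract from it a nearest point, in $\ell_q$, of that span,
and rescale. The new answers determine the old ones, and a parallel strategy
stays parallel. We now have
\[
\|u_j\|_q=\operatorname{dist}_q
\bigl(u_j,\operatorname{span}(u_1,\dots,u_{j-1})\bigr)=1.
\]
If $v=\sum_{l\le j}c_lu_l$, this gives $|c_j|\le\|v\|_q$ and
$\|v-c_ju_j\|_q\le2\|v\|_q$. Iterating,
\begin{equation}\label{eq:cond}
\|U_j^\top c\|_q\ge2^{-m}\|c\|_1\ge2^{-m}\|c\|_2 ,
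\end{equation}
where $U_j$ is the matrix with rows $u_1,\dots,u_j$.

\emph{Fixed measurements see noise in every direction.}
Let $K=C_1\Lambda_0^2$ with $C_1$ a large absolute constant, and put
$s=2^{-m-2}(Kd)^{-1/q}$. Fix $v$ with $\|v\|_q=1$. The coordinates with
$|v_l|^q\ge1/(Kd)$ carry at least half of $\|v\|_q^q$. Each of them satisfies
$D_l|v_l|\ge(Kd)^{-1/q}$ with probability $\min\{1,K|v_l|^q\}$, independently.
Hence
\[
\PP\bigl(\|Dv\|_2<(Kd)^{-1/q}\bigr)\le e^{-K/2}.
\]
For a fixed normalized $U_j$ and a Euclidean unit vector $c$,
Eq.~\eqref{eq:cond} gives $\PP(\|DU_j^\top c\|_2<4s)\le e^{-K/2}$. The operator
norm of $DU_j^\top$ is at most $\sqrt m$. The unit sphere has a
$(2s/\sqrt m)$-net with at most $(2\sqrt m/s)^m$ points. Since
$m\log(d/s)\le C\Lambda_0(\Lambda_0+\log K)$, a union bound shows that for large
$C_1$
\begin{equation}\label{eq:good}
U_jD^2U_j^\top\succeq4s^2\,\mathrm{Id}
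\end{equation}
except with probability $e^{-K/4}$. Call step $j$ \emph{good} if
Eq.~\eqref{eq:good} holds.

\emph{Adaptive measurements do too.}
Given $(D,I,\zeta)$, the measured vector is Gaussian. Each $u_j$ is a function of
the earlier answers. The density of the answers at a point $y$ is therefore the
Gaussian density that one obtains by freezing the rows at their values $u_j(y)$.
If the first $j-1$ steps are good, the density of $(y_1,\dots,y_{j-1})$ is at
most $s^{-m}$. Except with probability $1/d$, the measured vector has
$\ell_\infty$ norm at most $d$, and then all answers lie in $[-d^2,d^2]$. We
integrate over these answers and apply the bound for fixed rows at each point.
The probability that some step is not good is at most
\[
\frac1d+m\Bigl(\frac{2d^2}s\Bigr)^me^{-K/4}\le\frac2d .
\]

\emph{Simulation from independent noise.}
Consider a simulator that observes only $y_j'=\zeta u_{jI}+sZ_j$. It draws its
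own copy of $D$, runs the given strategy, and stops at the first step that is not
good. At a good step it answers $y_j=y_j'+n_j$. Here $n_j$ is drawn from the
conditional law, given $n_1,\dots,n_{j-1}$, of the last coordinate of a centered
Gaussian vector with covariance $U_jD^2U_j^\top-s^2\,\mathrm{Id}$.

Fix $(D,I,\zeta)$ and a transcript $y$ along which all steps are good. The rows
are determined by $y$. Integrating out $(n_1,\dots,n_m)$ shows that the simulated
density at $y$ is that of the Gaussian law with mean $\zeta U_me_I$ and
covariance $U_mD^2U_m^\top$. This is also the true density at $y$. So the success
probability of the strategy exceeds that of the simulator by at most $2/d$.

The simulator is a randomized strategy of the kind in Lemma~\ref{lem:clean}, with
$v_j=u_j/s$ and $A=1/(ds^q)\le4^{m+2}K$. It is parallel if the given strategy is.
Since $\log(eAd)\le C\Lambda_0$, its success probability is at most
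$(C\Lambda_0)^{2m+2}d^{-1/F_k}$. As $2m+2=2k$, this proves the lemma.
\end{proof}

\end{document}
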